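# Oscillation of Subgradient Iterates in Banach Spaces: a Sharp Test in $L^p$

Claude

*Autonomous unpublished manuscript*

We measure how far the subgradient method of Alber, Iusem and Solodov can be from converging. The setting is theirs: a solvable convex problem in a uniformly convex and uniformly smooth Banach space $B$, an objective bounded on bounded sets, and their stepsize rule. Let $N(k)$ be the number of jumps of a fixed size that the iterates make until the error in the objective first falls to $2^{-k}$ times its supremum. We prove that $N(k)=o(k)$, and that $\sum_k (N(k)/k)^q<\infty$ if $B$ or its dual has modulus of convexity of power type $q$. Thus $N(k)=o(\sqrt k)$ in $l^p$, $L^p$ and the Sobolev spaces, for all $1<p<\infty$.

In $L^p[0,1]$ with $p\ne2$ this is exact. For every admissible stepsize sequence, a nondecreasing function $\psi$ is eventually dominated by such a count if and only if $\sum_k(\psi(k)/k)^2<\infty$. The same test holds for a single linear functional of the iterates and, if linear constraints are allowed, of their Cesàro averages. With linear constraints, a worst-case lower bound of order $\sqrt k$ for a single functional holds whenever some $l^p$, $p\neq2$, is finitely representable in $B$.

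In dimension $d$ the total number of jumps is $O(d\log d)$. The constant depends only on the jump size, the modulus of convexity, and bounds on the iterates, a solution and the stepsizes. Order $d$ is attained by a single functional in $l^p_d$, $p\neq2$.

*Keywords:* Banach spaces, subgradient methods, mirror descent, generalized projection, weak convergence, jump inequalities.

*2020 Mathematics Subject Classification:* 90C25, 90C48, 46B20, 46B07.

## 1. Introduction

Our subject is the subgradient method for the problem

$$\min_{x\in C} f(x). \tag{1.1}$$

Here $B$ is a uniformly convex and uniformly smooth real Banach space of dimension at least two, $C\subset B$ is closed and convex, and $f:B\to\mathbb R$ is convex and bounded on bounded sets. The solution set $S$ is nonempty, and $f^*$ is the optimal value.

We write $J$ and $J^*=J^{-1}$ for the normalized duality mappings of $B$ and $B^*$, and $\delta_B$, $\rho_B$ for the moduli of convexity and smoothness. Alber's functional and generalized projection [1] are

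$$V(\varphi,x)=\tfrac12\big(\|\varphi\|^2-2\langle\varphi,x\rangle+\|x\|^2\big),\qquad \pi_C[\varphi]=\arg\min_{x\in C}V(\varphi,x). \tag{1.2}$$

The method is a form of mirror descent [19]. It starts at $x^0\in C$ and sets

$$x^{i+1}=\pi_C\Big[Jx^i-\alpha_i\frac{u^i}{\|u^i\|}\Big],\qquad u^i\in\partial f(x^i), \tag{1.3}$$

stopping if $u^i=0$. When $C=B$ we have $\pi_C=J^*$. The stepsizes $\alpha_i>0$ are called admissible if

$$\sum_i\alpha_i=\infty,\qquad \sum_i\rho_{B^*}(\alpha_i)<\infty. \tag{1.4}$$

The Cesàro averages of the iterates are $z^n=\sum_{i\le n}\alpha_ix^i\big/\sum_{i\le n}\alpha_i$.

Alber, Iusem and Solodov [2] showed that under (1.4) the iterates are bounded and $\liminf f(x^i)=f^*$. In a Hilbert space the iterates converge weakly [3]. To obtain this in a Banach space, [2] assumes a quadratic modulus of convexity together with either a unique solution or a weakly sequentially continuous $J$. Hypotheses of the last kind are still used for Bregman methods; see, e.g., [10]. The first two open questions of [2] ask whether $\{x^i\}$, or at least $\{z^n\}$, converges weakly in general.

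A yes or no answer says little about what one sees when the method is run. We therefore ask how much the iterates can move while the error decreases. Put

$$\lambda_i=f(x^i)-f^*,\qquad \bar\lambda=\sup_i\lambda_i,\qquad n_k=\inf\{i:\lambda_i\le2^{-k}\bar\lambda\}.$$

A sequence $w=\{w^i\}$ in a normed space *makes $N$ $\delta$-jumps* if there are indices $s_1<t_1\le s_2<t_2\le\dots\le s_N<t_N$ with $\|w^{t_j}-w^{s_j}\|\ge\delta$ for all $j$. Let $N_\delta(k,w)$ be the largest such $N$ with $t_N\le n_k$. We apply this to $x=\{x^i\}$, to $z=\{z^i\}$, and to the scalar sequences $\phi x=\{\langle\phi,x^i\rangle\}$ and $\phi z$, where $\phi\in B^*$. Strong convergence of $x$ means that it makes finitely many jumps of each size. Weak convergence means that every $\phi x$ does.

Our main result (Theorem 4.3) is that in $L^p[0,1]$, $p\ne2$, the possible growth rates $\psi$ of these counts are exactly those with

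$$\sum_{k\ge1}\Big(\frac{\psi(k)}{k}\Big)^2<\infty. \tag{1.5}$$

For example, $\sqrt k/\log k$ occurs and $\sqrt{k/\log k}$ does not. In particular, neither the iterates nor their averages need converge weakly. On the other hand, even in norm they make only $o(\sqrt{\log(1/\varepsilon)})$ jumps of a given size before accuracy $\varepsilon$ is reached. The upper bound (Theorem 3.1) needs no growth condition on $f$ and no compactness, and it has a version in every space considered in [2]. Theorems 3.3 and 4.4 give the dependence on the dimension up to a logarithm. Theorem 4.5 shows that the worst-case order $\sqrt k$ cannot be lowered by renorming.

Jump counts are a standard substitute for rates of convergence in ergodic theory [4]. The quantitative results of [16] on Fejér monotone sequences use total boundedness. For descent methods in Euclidean space, the length bounds of [8, 14, 17] grow at least exponentially with the dimension.

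Several earlier ideas enter the proofs.

- For the subgradient flow in a Hilbert space, the classical bound on $\int t\|x'(t)\|^2dt$ (see [9]) gives length $O(\sqrt{\log T})$ on $[1,T]$. This is the model for Theorem 3.1.
- Comparing the method with its own iterates is a device from last-iterate analysis [20].
- The volume argument in Theorem 3.3 is related to the elliptical potential argument [11].
- Spirals that escape through infinitely many dimensions go back to Baillon [5] and Hundal [15]. In Hilbert space, Bauschke and Tung [6, 7] impose an integrability condition like ours in Section 4.2. All these examples converge weakly.
- Durand-Cartagena and Lemenant [13] construct convex functions with prescribed Euclidean gradient curves.

## 2. Preliminary results

We first fix the class of sequences over which our bounds are uniform.

**Definition 2.1.** Let $r\ge1$. A finite or infinite sequence generated by (1.3) is an *$r$-run* if all iterates and at least one point of $S$ have norm at most $r$, and $\sum_i\rho_{B^*}(\alpha_i)\le r$.

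By [2, Theorem 4.1], every sequence generated by (1.3), (1.4) is an $r$-run for some $r$.

We say that $B$ *has exponent $q$*, where $q\geq 2$, if for some $a>0$ at least one of $\delta_B$, $\delta_{B^*}$ is bounded below by $a\varepsilon^q$ on $(0,2]$.

**Example 2.2.** The spaces $l^p$, $L^p$ and $W^p_m$ have exponent 2 for every $1<p<\infty$. For $p\le2$ one has $\delta_B(\varepsilon)\ge a\varepsilon^2$. For $p\ge2$ one has $\rho_B(\tau)\le(p-1)\tau^2$, and hence $\delta_{B^*}(\varepsilon)\ge a\varepsilon^2$ by Lindenstrauss' duality formula [12].

In the next lemma, part 1 follows by expanding (1.2). The other parts are in [2, Lemmas 2.6 and 2.7 and inequality (2.1)]. The bound involving $\delta_{B^*}$ is the bound involving $\delta_B$, applied in $B^*$.

**Lemma 2.3.** *There is an absolute constant $c_0>0$ such that the following hold for $x,w\in B$ and $\varphi\in B^*$.*

1. *$V(\varphi,w)=V(Jx,w)+\langle\varphi-Jx,x-w\rangle+V(\varphi,x)$. In particular, $V(Jx,w)+V(Jw,x)=\langle Jx-Jw,x-w\rangle$.*
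2. *If $w\in C$, then $0\le V(J\pi_C[\varphi],w)\le V(\varphi,w)$.*
3. *If $\|x\|,\|w\|\le r$, then*
$$c_0r^2\max\Big\{\delta_B\Big(\frac{\|x-w\|}{4r}\Big),\ \delta_{B^*}\Big(\frac{\|Jx-Jw\|}{4r}\Big)\Big\}\le V(Jx,w)\le2r^2.$$
4. *With $\alpha=\|Jx-Jw\|$, we have $c_0\langle Jx-Jw,x-w\rangle\le\alpha^2+(1+\|x\|+\|w\|)\rho_{B^*}(\alpha)$. Also $\rho_{B^*}(\alpha)\ge\sqrt{1+\alpha^2}-1$.*

For an $r$-run put

$$\gamma_i=\alpha_i/\|u^i\|,\qquad \eta_i=V(Jx^i-\gamma_iu^i,x^i)\ge0.$$

Parts 1 and 2 and the subgradient inequality give

$$V(Jx^{i+1},w)\le V(Jx^i,w)-\gamma_i\big(f(x^i)-f(w)\big)+\eta_i\qquad(w\in C). \tag{2.1}$$

By part 4, $\alpha_i\le r+1$ and $\alpha_i^2\le(r+2)\rho_{B^*}(\alpha_i)$. Parts 1 and 4 then bound $\eta_i$ by a multiple of $\rho_{B^*}(\alpha_i)$ that depends only on $r$. Summing this bound, and summing (2.1) with $w\in S$, $\|w\|\le r$, we obtain

$$\sum_i(\gamma_i\lambda_i+\eta_i)\le M, \tag{2.2}$$

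where $M$ depends only on $r$.

The method is not a descent method. The next lemma lets us replace arbitrary iterates by iterates with record values. Fix $0<\delta\le2r$ (larger jumps do not occur) and put

$$\omega=c_0r^2\delta_B(\delta/12r),\qquad P=1+M/\omega.$$

By Lemma 2.3(3), points of the ball of radius $r$ satisfy

$$\|x-w\|\ge\delta/3\ \Longrightarrow\ V(Jx,w)\ge\omega. \tag{2.3}$$

Divide the indices into consecutive *blocks*. The block starting at $b$ consists of all $i\ge b$ with $\sum_{b\le j<i}\eta_j<\omega$. By (2.2) there are at most $P$ blocks.

An index $m$ is a *record* if $f(x^m)\le f(x^i)$ for all $i\le m$ in its block. A *record jump* is a pair $s<t$ of records in the same block with $\|x^t-x^s\|\ge\delta/3$. By (2.3) it satisfies

$$V(Jx^t,x^s)\ge\omega,\qquad \langle Jx^t-Jx^s,x^t-x^s\rangle\ge2\omega. \tag{2.4}$$

**Lemma 2.4.** *If an $r$-run makes $N$ $\delta$-jumps up to index $n$, then it makes at least $N-P$ nonoverlapping record jumps up to index $n$.*

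**Proof.** Let $m(i)$ be the last record not after $i$. It lies in the block of $i$, and $f(x^{m(i)})\le f(x^j)$ for $m(i)\le j\le i$. Summing (2.1) with $w=x^{m(i)}$ gives $V(Jx^i,x^{m(i)})<\omega$. Hence $\|x^i-x^{m(i)}\|<\delta/3$.

Discard the jumps whose endpoints lie in different blocks; there are fewer than $P$ of them. Replace each remaining $(s,t)$ by $(m(s),m(t))$. These are record jumps, and they do not overlap because $m(\cdot)$ is nondecreasing. $\square$

**Lemma 2.5.** *If an $r$-run makes at most $N$ $(\delta/4)$-jumps up to index $n$, then its Cesàro averages make at most $4rN/\delta$ $\delta$-jumps up to index $n$.*

**Proof.** Put $\tilde x^0=x^0$. Let $\tilde x^i=x^i$ if $\|x^i-\tilde x^{i-1}\|\ge\delta/4$, and $\tilde x^i=\tilde x^{i-1}$ otherwise. Up to index $n$ this sequence changes at most $N$ times, so its total variation is at most $2rN$. With $\Sigma_m=\sum_{i\le m}\alpha_i$, its averages are

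$$\tilde z^m=\tilde x^0+\sum_{j\ge1}(1-\Sigma_{j-1}/\Sigma_m)_+\,(\tilde x^j-\tilde x^{j-1}).$$

Each coefficient is monotone in $m$ and lies in $[0,1]$. So $\tilde z$ also has total variation at most $2rN$ up to index $n$. Since $\|z^m-\tilde z^m\|\le\delta/4$, each $\delta$-jump of $z$ is a $(\delta/2)$-jump of $\tilde z$. $\square$

## 3. Upper bounds

In this section $D$ denotes constants that depend only on $r$, $\delta$, a positive lower bound for $\delta_B(\delta/12r)$ and, where they occur, $q$ and $a$. They do not depend on $f$, $C$ or the dimension. By Lemma 2.5, both theorems below also hold for the Cesàro averages, with the constants computed for $\delta/4$.

**Theorem 3.1.** *For every $r$-run and every $\delta\in(0,2r]$ the following hold.*

1. *$N_\delta(k,x)=o(k)$ as $k\to\infty$.*
2. *If $B$ has exponent $q$, then*
$$\sum_{k\ge1}\Big(\frac{N_\delta(k,x)}{k}\Big)^q\le D.$$
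*Consequently $N_\delta(k,x)\le Dk^{1-1/q}$, and $N_\delta(k,x)=o(k^{1-1/q})$ for each run.*
3. *If $B$ has exponent $q$, the number of $\delta$-jumps up to index $n$ is at most*
$$D\Big(\log\Big(2+\bar\lambda\sum_{i<n}\gamma_i\Big)\Big)^{1-1/q}.$$

**Proof.** Put $\mu_i=\gamma_i\lambda_i+\eta_i$, so that $\sum\mu_i\le M$. For a block $I$ and $l\ge0$, define the *stage*

$$I_l=\Big\{i\in I:\ 2^{-l-1}\bar\lambda<\min_{j\in I,\,j\le i}\lambda_j\le2^{-l}\bar\lambda\Big\},$$

and let $\mu(I_l)=\sum_{i\in I_l}\mu_i$. The nonempty stages of a block are consecutive intervals, and each starts with a record.

Suppose that $s$ is a record and $s,\dots,t-1\in I_l$. Then $\lambda_s\le2^{-l}\bar\lambda<2\lambda_i$ for $s\le i<t$. Summing (2.1) with $w=x^s$ gives

$$V(Jx^t,x^s)\le\sum_{s\le i<t}\big(\gamma_i(\lambda_s-\lambda_i)+\eta_i\big)\le\sum_{s\le i<t}\mu_i. \tag{3.1}$$

Let $\varrho(x,w)$ be either $\|x-w\|$ or $\|Jx-Jw\|$. Both are metrics, bounded by $2r$ on the ball of radius $r$. By (2.4), every record jump satisfies $\varrho(x^s,x^t)\ge\omega/r$ for either choice. Put

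$$b_{I,l}=\sup\{\varrho(x,w):\ \|x\|,\|w\|\le r,\ V(Jx,w)\le\mu(I_l)\}.$$

Consider nonoverlapping record jumps $(s,t)$ with $t\le n_k$. The index sets $\{s,\dots,t-1\}$ are disjoint and are covered by stages with $l<k$. There are two cases.

1. The index set lies in one stage. By (2.4) and (3.1) it carries $\mu$-mass at least $\omega$. There are at most $M/\omega$ such jumps.
2. The index set meets several stages. Cut it at the first indices of these stages and apply (3.1) to each piece. The triangle inequality gives $\omega/r\le\sum b_{I,l}$, the sum being over the stages met. A stage is met by at most two jumps of this kind, since each of them contains its first or its last index.

Together with Lemma 2.4, this gives

$$N_\delta(k,x)\le P+\frac M\omega+\frac{2r}{\omega}\sum_I\sum_{l<k}b_{I,l}. \tag{3.2}$$

For each of the finitely many blocks, $\mu(I_l)\to0$. Hence $b_{I,l}\to0$ by Lemma 2.3(3), and the first assertion follows.

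If $B$ has exponent $q$, choose $\varrho$ according to which modulus has power type $q$. Lemma 2.3(3) gives $b_{I,l}^q\le D\mu(I_l)$. By Hardy's inequality,

$$\sum_{k\ge1}\Big(\frac1k\sum_{l<k}b_{I,l}\Big)^q\le\Big(\frac q{q-1}\Big)^q\sum_lb_{I,l}^q\le D.$$

The series bound now follows from (3.2) and Minkowski's inequality. Since $N_\delta(k,x)$ is nondecreasing in $k$, the tail of the series from $k$ onwards is at least $N_\delta(k,x)^qk^{1-q}/(q-1)$. This gives the two consequences.

For the third assertion let $k=\lceil\log_2(2+\bar\lambda\sum_{i<n}\gamma_i)\rceil$, and consider only indices $i<n$. In each block, merge all indices whose running minimum is at most $2^{-k}\bar\lambda$ into one final stage. Add $2^{-k}\bar\lambda\gamma_i$ to each $\mu_i$; this increases the total mass by at most 1. A record $s$ in a final stage has $\lambda_s\le2^{-k}\bar\lambda$, so (3.1) holds there too. There are now at most $P(k+1)$ stages. The same count and Hölder's inequality bound the number of jumps by $D(k+1)^{1-1/q}$. $\square$

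**Remark 3.2.** In the unnormalized form of mirror descent the numbers $\gamma_i$ are prescribed. If they are bounded, part 3 says that an $r$-run in $l^p$, $L^p$ or $W^p_m$ makes $O(\sqrt{\log n})$ $\delta$-jumps in its first $n$ iterations.

In finite dimension there is a bound that does not involve the accuracy.

**Theorem 3.3.** *If $\dim B=d<\infty$, every $r$-run makes at most $Dd\log d$ $\delta$-jumps in total.*

**Proof.** By Lemma 2.4 it suffices to bound the number $n$ of nonoverlapping record jumps $(s_j,t_j)$ in one block. List them in increasing order and put

$$g_j=Jx^{t_j}-Jx^{s_j},\qquad v_j=x^{t_j}-x^{s_j}.$$

We may assume $n\ge1$, so that $\omega\le2r^2$.

Let $m$ be a record, and follow the nonnegative sequence $V(Jx^i,x^m)$ from the start of the block to $i=m$. Its first term is at most $2r^2$. By (2.1), its increases add up to less than $\omega$. Its total variation is therefore at most $2r^2+2\omega\le6r^2$. Now

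$$\langle g_j,v_l\rangle=\big[V(Jx^{t_j},x^{s_l})-V(Jx^{s_j},x^{s_l})\big]-\big[V(Jx^{t_j},x^{t_l})-V(Jx^{s_j},x^{t_l})\big].$$

Taking $m=s_l$ and $m=t_l$, and recalling (2.4), we get

$$\sum_{j<l}|\langle g_j,v_l\rangle|\le12r^2,\qquad \langle g_l,v_l\rangle\ge2\omega. \tag{3.3}$$

Let $U$ be the unit ball of $B^*$, and let $Z_l=rU+\sum_{j\le l}[-g_j,g_j]$. By (3.3), $|\langle\varphi,v_l\rangle|\le14r^2$ for $\varphi\in Z_{l-1}$. So every chord of $Z_{l-1}$ parallel to $g_l$ has length at most $14r^2/\omega$, measured in units of $g_l$. Passing to $Z_l$ lengthens each such chord by 2 units. By Fubini's theorem,

$$\operatorname{vol}Z_l\ge\Big(1+\frac{\omega}{7r^2}\Big)\operatorname{vol}Z_{l-1}.$$

Since $Z_0=rU$ and $Z_n\subset(2n+1)rU$, we obtain $n\log(1+\omega/7r^2)\le d\log(2n+1)$. Hence $n\le Dd\log d$. $\square$

**Remark 3.4.** Hilbert spaces must be excluded from the lower bounds for a single functional in the next section. There $g_j=v_j$, so (3.3) gives $\|\sum_{j\le n}\pm v_j\|^2\le28r^2n$ for all signs. If $\|\phi\|\le1$, the proof of Lemma 2.4 turns $\delta$-jumps of $\phi x$ into record jumps with $|\langle\phi,v_j\rangle|\ge\delta/3$. Each block therefore contains at most $252r^2/\delta^2$ of them.

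## 4. Lower bounds

Throughout this section $1<p<\infty$, $p\ne2$, and $p'=p/(p-1)$. We first construct a curve on the unit sphere of $L^{p'}$. We then find a convex functional that makes the method follow a slowly shrinking copy of this curve, with control on the function values.

### 4.1. A curve on the unit sphere

Let $T^*\in\{4,5,\dots\}\cup\{\infty\}$. For $T^*=\infty$, read $[0,T^*]$ as $[0,\infty)$. Let $\xi_j$, $0\le j<T^*+2$, be random variables on a probability space $\Omega$, uniformly distributed on the field $\mathbb F_3$, such that

$$\xi_i,\ \xi_j,\ \xi_{j+1}\ \text{ are independent whenever } i\notin\{j,j+1\}. \tag{4.1}$$

Let $X=L^p(\Omega\times\{0,1\})$, where $\{0,1\}$ carries the uniform probability.

**Lemma 4.1.** *There is a curve $\Gamma$ on $[0,T^*]$, with values in the unit sphere of $X^*$, that has the following properties. Here $\Xi=J^*\Gamma$, and all bounds and constants depend only on $p$.*

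1. *$\Gamma$ and $\Xi$ have bounded first and second derivatives. Moreover, $\langle\Gamma',\Xi\rangle=\langle\Gamma,\Xi'\rangle=0$, and $\langle\Gamma',\Xi'\rangle$ is bounded below by a positive constant.*
2. *For each $s$, the function $t\mapsto\langle\Gamma(t),\Xi(s)\rangle$ is nondecreasing on $[0,s]$.*
3. *There are $\phi\in X^*$ with $\|\phi\|\le1$ and positive constants $\nu_0\ne\nu_1$ such that $\langle\phi,\Xi(j)\rangle$ equals $\nu_0$ for even $j$ and $\nu_1$ for odd $j$.*

**Proof.** Let $\zeta_j=2$ if $\xi_j=0$, and $\zeta_j=-1$ otherwise. Then $\mathbb E\zeta_j=0$. Put $w_j=\theta_0\zeta_j$ for even $j$ and $w_j=-\theta_1\zeta_j$ for odd $j$, where $\theta_0,\theta_1\in(0,1/8]$ are chosen so that

$$\mathbb E(1+w_0)^{p'}=\mathbb E(1+w_1)^{p'}=:\kappa^{p'}.$$

This is possible because each side is continuous in its parameter, equals 1 at zero, and exceeds 1 elsewhere.

We claim that

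$$\mathbb E(1+w_0)^{p'-1}\ne\mathbb E(1+w_1)^{p'-1}. \tag{4.2}$$

The laws of $1+w_0$ and $1+w_1$ give different masses to $(1,\infty)$. Their difference is thus a nonzero signed measure on at most four positive points, and it annihilates $1$, $t$ and $t^{p'}$. Since $p'\ne2$, the exponents $0,1,p'-1,p'$ are distinct. Generalized Vandermonde matrices with distinct positive nodes and distinct real exponents are nonsingular. So the measure cannot also annihilate $t^{p'-1}$, which proves (4.2).

For $a,b\in[0,1]$, the function $1+aw_j+bw_{j+1}$ takes values in $[1/2,3/2]$. Put

$$\Phi_j(a,b)=\mathbb E(1+aw_j+bw_{j+1})^{p'}.$$

This function is smooth and strictly convex near $[0,1]^2$, and it depends only on the parity of $j$. By independence, $\partial_a\Phi_j=0$ when $a=0$, so $\partial_a\Phi_j>0$ when $a>0$. The same holds for $b$. Hence the set $\{\Phi_j=\kappa^{p'}\}\cap[0,1]^2$ is a smooth arc from $(1,0)$ to $(0,1)$. It is the graph of a decreasing function $b(a)$, which is concave because the sublevel set is convex.

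Parametrize this arc smoothly by $t\in[j,j+1]$, with nonzero velocity in the interior and all derivatives vanishing at the endpoints. Use one parametrization for all even $j$ and one for all odd $j$. Setting

$$\beta(t)=1+a(t)w_j+b(t)w_{j+1}\qquad(j\le t\le j+1)$$

gives a smooth curve in $L^\infty(\Omega)$, with $\|\beta(t)\|_{p'}=\kappa$ and $\beta(j)=1+w_j$.

Fix $s\in[j,j+1]$ and let $Y=\beta(s)^{p'-1}$. By (4.1), $\mathbb E[w_iY]=0$ for $i<j$. The numbers $Q=\mathbb E[w_jY]$ and $Q'=\mathbb E[w_{j+1}Y]$ are positive multiples of the partial derivatives of $\Phi_j$, so they are nonnegative. The function $t\mapsto\mathbb E[\beta(t)Y]-\mathbb EY$ therefore behaves as follows.

- For $t\le j-1$ it is zero.
- On $[j-1,j]$ it equals $b(t)Q$, which is nondecreasing.
- On $[j,s]$ it equals $aQ+b(a)Q'$ with $a=a(t)$. This expression is concave in $a$ and, by Hölder's inequality, maximal at $a(s)$. Since $a(t)$ moves monotonically to $a(s)$, it is nondecreasing in $t$.

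Now let $\Gamma(t)$ equal $\beta(t)/\kappa$ on $\Omega\times\{0\}$ and $\beta(t+\frac12)/\kappa$ on $\Omega\times\{1\}$. Then $\|\Gamma\|=1$ and $\Xi=\Gamma^{p'-1}$. The preceding paragraph gives property 2. Property 3 follows from (4.2), with $\phi$ the indicator of $\Omega\times\{0\}$.

The values of $\Gamma$ lie in a fixed compact subinterval of $(0,\infty)$, which gives the bounds on the derivatives. Both $\langle\Gamma',\Xi\rangle$ and $\langle\Gamma,\Xi'\rangle$ are multiples of the derivative of $\mathbb E\Gamma^{p'}=1$, so they vanish. Finally,

$$\langle\Gamma',\Xi'\rangle=(p'-1)\,\mathbb E\big[\Gamma^{p'-2}(\Gamma')^2\big].$$

This is continuous and 2-periodic in $t$. It is positive because $\beta'(t)$ and $\beta'(t+\frac12)$ never vanish together. $\square$

### 4.2. A convex functional for the curve

Let $\sigma:[0,T^*]\to(0,1]$ be nonincreasing and 1-Lipschitz, with $\int\sigma\le1$. Put

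$$R(t)=\exp\Big(-\int_0^t\sigma\Big)\in[e^{-1},1],\qquad y(t)=R(t)\Gamma(t),\qquad x(t)=J^*y(t)=R(t)\Xi(t).$$

By Lemma 4.1(1), $\langle y',x'\rangle=R^2(\langle\Gamma',\Xi'\rangle+\sigma^2)$. So there are $K,c>0$, depending only on $p$, such that $\Gamma',\Xi',y',x'$ are bounded by $K$ and $K$-Lipschitz, while $\langle\Gamma',\Xi'\rangle\ge2c$ and $\langle y',x'\rangle\ge2c$. Fix the constants

$$K_1=\frac{K^2}{c},\qquad \tau=\frac1{2K_1},\qquad c_1=\frac{c\tau^2}{64},\qquad A=\frac{5K^2}{c_1},$$

$$\delta_p=\frac{|\nu_0-\nu_1|}{12},\qquad h_*=\min\Big\{\frac\tau2,\frac{\delta_p}K\Big\}.$$

Note that $\tau\le1/4$ and $A\ge2K_1$. For $|t-s|\le\tau$ we have

$$\langle\Gamma'(t),\Xi'(s)\rangle\ge c,\qquad \langle y'(t),x'(s)\rangle\ge c,\qquad \|y(t)-y(s)\|\ge\frac cK|t-s|. \tag{4.3}$$

The last inequality follows by integrating the second.

If $s\ge t+\tau/2$, then Lemma 4.1 and (4.3) give

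$$1-\langle\Gamma(t),\Xi(s)\rangle\ge1-\langle\Gamma(s-\tfrac\tau2),\Xi(s)\rangle=\int_{s-\tau/2}^s\langle\Gamma'(t'),\Xi(s)-\Xi(t')\rangle\,dt'\ge\frac{c\tau^2}8.$$

Also $\langle\Gamma'(t),\Xi(s)\rangle\ge0$ and $R(t)\ge R(s)\ge e^{-1}$. For such $s$ and $t$ it follows that

$$\begin{aligned}\langle y'(t),x(s)-x(t)\rangle&=R(t)R(s)\langle\Gamma'(t),\Xi(s)\rangle+\sigma(t)R(t)\big(R(t)-R(s)\langle\Gamma(t),\Xi(s)\rangle\big)\\&\ge c_1\sigma(t).\end{aligned} \tag{4.4}$$

Let $0=t_0<t_1<\cdots$ be any partition of $[0,T^*]$ with $h_i:=t_{i+1}-t_i\le h_*$. It ends at $T^*$ if $T^*$ is finite, and tends to infinity otherwise. Put

$$x^i=x(t_i),\qquad \bar t_i=t_i+\frac{h_i}2,\qquad v^i=\frac{Jx^{i+1}-Jx^i}{h_i},\qquad W(t)=\exp\Big(-A\int_0^t\frac{1}{\sigma}\Big).$$

**Lemma 4.2.** *There is a $K$-Lipschitz convex functional $f\ge0$ on $X$, vanishing at some point of the unit ball, with the following properties.*

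1. *$-W(\bar t_i)v^i\in\partial f(x^i)$ whenever $t_i<T^*$.*
2. *Suppose $k\ge4$, $1\le T\le T^*$ is finite, and $\sigma(T)\ge2AT/k$. Then $f(x^i)>2^{-k}\sup_jf(x^j)$ whenever $t_i\le T-1$.*
3. *For finite $T\le T^*$, the sequence $\phi x$ makes at least $(T-3)/2$ jumps of size $2\delta_p$ among the indices with $t_i\le T-1$.*

**Proof.** Put $e_j=\langle y'(t_{j+1}),x^{j+1}-x^j\rangle$. By (4.3), $ch_j\le e_j\le K^2h_j$. Define

$$F_i=\sum_{j\ge i}W(t_{j+1})e_j,\qquad \ell_i(x)=F_i-W(\bar t_i)\langle v^i,x-x^i\rangle.$$

At the last point of a finite partition, $F_i=0$ and $\ell_i$ is not defined. Since $W$ and $\sigma$ are nonincreasing,

$$F_i\le2K^2\int_{\bar t_i}^{T^*}W\le\frac{2K^2}{A}W(\bar t_i)\sigma(\bar t_i)=\frac25c_1W(\bar t_i)\sigma(\bar t_i). \tag{4.5}$$

We claim that

$$\ell_i(x^l)<F_l\qquad\text{for all }l\ne i. \tag{4.6}$$

Let $d_{ij}=|t_{j+1}-\bar t_i|>0$. The functional $v^i$ is the mean of $y'$ over $[t_i,t_{i+1}]$, and $t_{j+1}$ is not interior to this interval. So $\|v^i-y'(t_{j+1})\|\le Kd_{ij}$, and therefore

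$$(1-K_1d_{ij})e_j\le\langle v^i,x^{j+1}-x^j\rangle\le(1+K_1d_{ij})e_j. \tag{4.7}$$

We distinguish three cases.

*Case $l<i$.* For $l\le j<i$ we have

$$1+K_1d_{ij}<e^{Ad_{ij}}\le W(t_{j+1})/W(\bar t_i).$$

Summing (4.7) gives $W(\bar t_i)\langle v^i,x^i-x^l\rangle<F_l-F_i$, which is (4.6).

*Case $l>i$ and $t_l-t_i\le\tau$.* For $i\le j<l$ we have $K_1d_{ij}\le1/2$, and so

$$1-K_1d_{ij}>e^{-2K_1d_{ij}}\ge W(t_{j+1})/W(\bar t_i).$$

Summing (4.7) gives $W(\bar t_i)\langle v^i,x^l-x^i\rangle>F_i-F_l$, which is again (4.6).

*Case $t_l-t_i>\tau$.* Now $t_l\ge t+\tau/2$ for all $t\in[t_i,t_{i+1}]$. By (4.3) and (4.4),

$$\begin{aligned}\langle v^i,x^l-x^i\rangle&=\frac1{h_i}\int_{t_i}^{t_{i+1}}\big(\langle y'(t),x^l-x(t)\rangle+\langle y'(t),x(t)-x^i\rangle\big)\,dt\\&\ge\frac{c_1}{h_i}\int_{t_i}^{t_{i+1}}\sigma\ \ge\ \frac{c_1}2\sigma(\bar t_i).\end{aligned}$$

With (4.5), this gives $\ell_i(x^l)<0\le F_l$. The claim is proved.

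Let $f=\max\{0,\sup_i\ell_i\}$. By (4.6), $f(x^i)=F_i$. Each $\ell_i$ is $K$-Lipschitz, so $f$ is finite, convex and $K$-Lipschitz. Since $\ell_i\le f$ with equality at $x^i$, part 1 holds.

If the partition is finite, $f$ vanishes at the last point. Otherwise the third case shows that every $\ell_i$ is nonpositive at each weak accumulation point of $\{x^l\}$. So $f$ vanishes at these points.

For part 2, (4.5) gives $\sup_jF_j=F_0\le c$. If $t_i\le T-1$, the partition intervals inside $[t_i,t_i+1]$ have total length at least $1/2$. Hence $F_i\ge\frac c2W(T)$, and

$$\frac{F_i}{F_0}\ge\frac12e^{-AT/\sigma(T)}\ge\frac12e^{-k/2}>2^{-k}.$$

For part 3, let $j$ be an integer whose parity corresponds to the larger of $\nu_0,\nu_1$. Since $R$ is decreasing,

$$\langle\phi,x(j)-x(j+1)\rangle\ge|\nu_0-\nu_1|/e\ge4\delta_p.$$

Replace $j$ and $j+1$ by the last partition points not exceeding them. This changes each value by at most $Kh_*\le\delta_p$. The interval $[0,T-1]$ contains at least $(T-3)/2$ such pairs $(j,j+1)$. $\square$

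### 4.3. The exact test in $L^p$

We can now prove the main result.

**Theorem 4.3.** *Let $B=L^p[0,1]$, $1<p<\infty$, $p\ne2$. Fix stepsizes satisfying (1.4) and a nondecreasing function $\psi:\mathbb N\to[0,\infty)$. The following are equivalent.*

1. *$\sum_k(\psi(k)/k)^2<\infty$.*
2. *For some problem (1.1), some sequence generated by (1.3) and some $\delta>0$, we have $N_\delta(k,x)\ge\psi(k)$ for all large $k$.*
3. *For some problem with $C=B$ and Lipschitz $f$, some sequence generated by (1.3), some $\phi\in B^*$ and some $\delta>0$, we have $N_\delta(k,\phi x)\ge\psi(k)$ for all large $k$.*
4. *For some problem with $C$ a closed subspace and Lipschitz $f$, some sequence generated by (1.3), some $\phi\in B^*$ and some $\delta>0$, we have $N_\delta(k,\phi z)\ge\psi(k)$ for all large $k$.*

**Proof.** Clearly (3) implies (2). Each of (2) and (4) implies (1), by Theorem 3.1(2), Example 2.2 and Lemma 2.5. So assume (1).

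*Choice of the curve.* Take $T^*=\infty$, and let the $\xi_j$ be the coordinates on $\Omega=\mathbb F_3^{\mathbb N}$. Both $X$ and $X\oplus_pX$ are isometric to $L^p[0,1]$.

Put $T_k=2\psi(k)+k^{1/3}$. This sequence is nondecreasing and tends to infinity, and $\sum(T_k/k)^2<\infty$. Grouping the terms dyadically gives $\sum_j2^{-j}T_{2^j}^2<\infty$. Define

$$\sigma(t)=4A\sum_{j\ge j_0}2^{-j}\,(2T_{2^j}-t)_+.$$

This function is positive and nonincreasing. Its maximum, its Lipschitz constant and its integral are all at most $8A\sum_{j\ge j_0}2^{-j}T_{2^j}^2$. Choose $j_0$ so that this is at most 1. If $2^{j-1}<k\le2^j$ and $j\ge j_0$, then

$$\sigma(T_k)\ge4A\,2^{-j}T_{2^j}\ge2AT_k/k.$$

Thus, for any partition as in Section 4.2 and all large $k$, Lemma 4.2 gives

$$N_{2\delta_p}(k,\phi x)\ge\psi(k)+(k^{1/3}-3)/2. \tag{4.8}$$

It remains to match the partition to the given stepsizes. When $C$ is a subspace, the method is homogeneous: multiplying the iterates and stepsizes by $L\ge1$ gives a sequence generated for $f(\cdot/L)$, with the same $n_k$. Admissible stepsizes are bounded, so we may assume $\alpha_i\le h_*\min\{1,c/K\}$.

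*Proof of (3).* Given $t_i$, use (4.3) and continuity to choose $h_i\in(0,h_*]$ with

$$\|y(t_i+h_i)-y(t_i)\|=\alpha_i.$$

Then $h_i\ge\alpha_i/K$, so $t_i\to\infty$. Take $f$ from Lemma 4.2 and $u^i=-W(\bar t_i)v^i$. Then

$$Jx^{i+1}=Jx^i+h_iv^i=Jx^i-\alpha_iu^i/\|u^i\|.$$

This is (1.3) with $C=B=X$, and (4.8) gives (3).

*Proof of (4).* Let $B=X\oplus_pX$ and $C=X\oplus\{0\}$, and fix a unit vector $\chi\in X^*$. We shall use the objective and subgradients

$$\tilde f(x,x')=f(x)+\langle\chi,x'\rangle,\qquad \tilde u^i=(-W(\bar t_i)v^i,\chi).$$

Note that $1\le\|\tilde u^i\|\le1+K$ and $\pi_C[(\varphi,\varphi')]=(J^*\varphi,0)$. Hence the points $(x^i,0)$ satisfy (1.3) provided that

$$\alpha_i=h_i\|\tilde u^i\|/W(\bar t_i). \tag{4.9}$$

Given $t_i$, the right side depends only on $h_i$, and continuously. It tends to zero with $h_i$ and is at least $h_*$ when $h_i=h_*$. So (4.9) can be solved recursively. If the $t_i$ were bounded, (4.9) would give $\sum\alpha_i<\infty$. Thus $t_i\to\infty$, and Lemma 4.2 supplies $f$. Also $h_i\le\alpha_i\to0$.

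We show that $\|z^n-x^n\|\to0$. Fix $\theta\in(0,1)$, and call an index $i$ *old* if $t_{i+1}\le t_n-2\theta$. By (4.9), the old indices have total weight

$$\sum_{i\text{ old}}\alpha_i\le(1+K)\,t_n/W(t_n-2\theta).$$

For large $n$, the indices with $t_n-\theta\le t_i<t_n$ have total weight at least $\theta/(2W(t_n-\theta))$. Since $\sigma$ is nonincreasing with integral at most 1, we have $\sigma(t)\le1/t$. The relative weight of the old indices in $z^n$ is therefore at most

$$\frac{2(1+K)t_n}{\theta}\,e^{-A\theta(t_n-2)},$$

which tends to zero. For large $n$, all other $i\le n$ satisfy $\|x^i-x^n\|\le3K\theta$. As $\theta$ was arbitrary, $\|z^n-x^n\|\to0$.

Consequently all but a fixed number of the jumps counted in (4.8) are $\delta_p$-jumps of $\phi z$. This gives (4). $\square$

### 4.4. Finite dimension and other norms

Condition (4.1) is much weaker than full independence. It can be met on a probability space whose size is proportional to the number of variables.

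**Theorem 4.4.** *Let $1<p<\infty$, $p\ne2$. There is $c_p>0$ such that, for all $d\ge2$ and $k\ge1$, some unconstrained 1-run in $l^p_d$ with a Lipschitz objective satisfies*

$$N_{\delta_p}(k,\phi x)\ge c_p\min\{d,\sqrt k\}-3$$

*for a functional $\phi$ of norm at most 1. The stepsizes can be taken arbitrarily small.*

**Proof.** Let

$$T=\big\lfloor\min\{d/54-2,\ \sqrt{k/2A}\}\big\rfloor,\qquad c_p=\tfrac12\min\{1/54,(2A)^{-1/2}\}.$$

It suffices to produce $(T-3)/2$ jumps, so we may assume $T\ge4$. Then $k\ge4$.

Choose $m$ with $T+2\le3^m<3(T+2)$, and distinct vectors $b_0,\dots,b_{T+1}\in\mathbb F_3^m$. Put $a_j=(1,0,b_j)$ for even $j$ and $a_j=(0,1,b_j)$ for odd $j$. If $a_i$ lies in the span of $a_j$ and $a_{j+1}$, the first two coordinates force it to equal one of them. So $a_i,a_j,a_{j+1}$ are linearly independent for $i\notin\{j,j+1\}$.

The linear forms $\xi_j=\langle a_j,\cdot\rangle$ on $\Omega=\mathbb F_3^{m+2}$ therefore satisfy (4.1). The space $X$ has dimension $2\cdot3^{m+2}<54(T+2)\le d$, so it is isometric to a coordinate subspace of $l^p_d$.

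Apply Lemma 4.2 with $T^*=T$ and $\sigma\equiv1/T$, and extend the functionals by zero on the unused coordinates. As in the proof of Theorem 4.3(3), the points $x^i$ satisfy (1.3) with $\alpha_i=h_i\|v^i\|\le Kh_i$. The last point is a minimizer, and there we take the subgradient 0.

Since $\sum\alpha_i\le KT$ and $\rho_{B^*}(\alpha)=o(\alpha)$, every sufficiently fine partition gives a 1-run. As $k\ge2AT^2$, parts 2 and 3 of Lemma 4.2 give $(T-3)/2$ jumps of size $2\delta_p$ before $n_k$. $\square$

Recall that $l^p$ is *finitely representable* in $B$ if, for every $d$, the space $B$ contains copies of $l^p_d$ with distortion arbitrarily close to 1.

**Theorem 4.5.** *Let $B$ be uniformly convex and uniformly smooth, and suppose that $l^p$ is finitely representable in $B$ for some $p\in(1,\infty)$, $p\ne2$. For every $k$ there is a 1-run in $B$, with Lipschitz objective and with $C$ a finite-dimensional subspace, such that*

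$$N_{\delta_p}(k,\phi x)\ge c_p\sqrt k-3$$

*for some $\phi\in B^*$ of norm at most 1.*

**Proof.** Take the construction of Theorem 4.4 with $d\ge\sqrt k$. Choose the partition so fine that $\sum\rho_{B^*}(2Kh_i)\le1$.

Identify $\mathbb R^d$ with a subspace $C$ of $B$ whose norm lies between $(1-\theta)\|\cdot\|_p$ and $\|\cdot\|_p$. Let $J_C$ be the duality mapping of $C$. As $\theta\to0$, every limit point of $J_Cx$ satisfies the defining relations of the duality mapping of $l^p_d$ at $x$. Since $l^p_d$ is smooth, it follows that

$$\tilde v^i:=(J_Cx^{i+1}-J_Cx^i)/h_i\to v^i.$$

The inequalities (4.6) are strict and finite in number. For small $\theta\le1/2$ they remain valid with $\tilde v^i$ in place of $v^i$ and with the same $F_i$, and also $0<\|\tilde v^i\|\le2K$.

Extend each $\tilde v^i$, and $\phi/2$, to $B$ without increasing the norm. Define $f$ on $B$ by the same maximum as before. Then $f(x^i)=F_i$ and $-W(\bar t_i)\tilde v^i\in\partial f(x^i)$.

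For $x\in C$ we have $(Jx)|_C=J_Cx$. Moreover, $\pi_C[\varphi]$ is the point $x\in C$ with $J_Cx=\varphi|_C$. Hence

$$x^{i+1}=\pi_C[Jx^i+h_i\tilde v^i].$$

This is a 1-run with stepsizes $h_i\|\tilde v^i\|\le2Kh_i$. Its function values are unchanged, and the extension of $\phi/2$ makes the required $\delta_p$-jumps. $\square$

**Remark 4.6.** By the Maurey–Pisier theorem [18], $l^p$ is finitely representable in an infinite-dimensional space $B$ when $p$ is the supremum of its types or the infimum of its cotypes. For uniformly convex $B$ these two numbers lie in $(1,\infty)$. So Theorem 4.5 applies to every infinite-dimensional $B$ of our class unless both numbers equal 2.

In particular it applies to $l^p$, $L^p[0,1]$ and $W^p_m$, $p\ne2$, under every equivalent uniformly convex and uniformly smooth norm. For the usual norms, Theorem 3.1 gives the matching upper bound. For $\delta\le\delta_p$, the suprema over 1-runs of $N_\delta(k,x)$ and of $N_\delta(k,\phi x)$, $\|\phi\|\le1$, then both have exact order $\sqrt k$.

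## 5. Concluding remarks

We have bounded the oscillation of the subgradient method in uniformly convex and uniformly smooth spaces, and found it exactly in the classical ones. For a fixed small jump size and $p\in(1,\infty)$, $p\ne2$, the results are as follows.

1. In $L^p[0,1]$, the growth rates attainable on a single problem are those satisfying (1.5). The test is the same for the norm, for one functional of the iterates and, with a linear constraint, for one functional of the averages. It does not depend on the admissible stepsizes.
2. In $l^p$, $L^p[0,1]$ and $W^p_m$, the worst case over 1-runs has order $\sqrt k$. No equivalent uniformly convex and uniformly smooth norm lowers this order.
3. In $l^p_d$, the worst case over 1-runs lies between $c_p\min\{d,\sqrt k\}-3$ and $D\min\{d\log d,\sqrt k\}$.

We leave three questions open.

1. For $q>2$, is the exponent $q$ in Theorem 3.1 best possible in some space? Our examples prove sharpness only for $q=2$.
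2. Can the factor $\log d$ be removed from Theorem 3.3?
3. Does the equivalence in Theorem 4.3 remain true, for every admissible stepsize sequence, if $C=B$ is required in statement (4)?
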